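\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\N}{\mathbb{N}}
\newcommand{\fs}{2^{<\omega}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\A}{\mathrm{A}}

\title{A short proof that Shen-style axioms do not characterize
prefix-free complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In~\cite{Tav11}, Taveneaux proved that five classical properties of
prefix-free complexity $\K$, modelled on Shen's axioms for plain complexity, do
not determine $\K$ up to an additive constant. We give a short direct proof of
this theorem. Our counter-example is $\K$ plus a shortest-path distance in a
computably enumerable graph, and its verification needs no theory of slowly
growing functions. We also shorten the proof of Taveneaux's other main result,
that Shen's stability axiom for plain complexity cannot be restricted to total
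computable functions.
\end{abstract}

\section{Introduction}

Kolmogorov complexity is defined through an optimal machine, but most arguments
use only a few of its properties. Shen (in~\cite{She82}) found four such
properties that determine plain complexity $\C$ up to an additive constant.
Taveneaux (in~\cite{Tav11,Tav13}) then proved two theorems on the limits of this
approach. We reprove both in full.

The first theorem says that Shen's characterization fails if stability is
required only under total computable functions. We treat it in
Section~\ref{sec:plain}. There we keep Taveneaux's strategy, but replace his
encoding of compositions of functions, and the estimates that go with it, by a
single formula.

The second theorem, which is our main concern, says that the corresponding
axioms for prefix-free complexity $\K$ have a solution at unbounded distance
from $\K$. Taveneaux's idea is to add to $\K$ an unbounded upper semicomputable
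function $\beta$ such that $\beta(f(x))\leq\beta(x)+c_f$ for every partial
computable $f$, and $\beta(x)=\beta(|x|)+O(1)$. The work lies in finding
$\beta$. He starts from Solovay's function $\alpha(n)=\min\{\K(i)\mid i>n\}$,
and proves one lemma on its behaviour under computable orders and another on its
behaviour under partial computable functions. As $\alpha$ still grows too fast,
he introduces an operator generalizing $\log^*$, establishes its properties in a
third lemma, and takes $\beta=\alpha^*$. This is the only earlier proof we know.
(Our comparisons are with the text of~\cite{Tav11}; of the journal
version~\cite{Tav13} we have seen only the abstract.)

In Section~\ref{sec:prefix} we keep the form $\K+\beta$ and dispense with
$\alpha$, the operator and all three lemmas. We read the requirement
$\beta(f(x))\leq\beta(x)+c_f$ as a triangle inequality, and accordingly define
$\beta$ by a distance in a graph whose vertices are the lengths of strings.
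Stability then holds by definition, and $\beta(x)=\beta(|x|)+O(1)$ follows from
two instances of it. The function is unbounded because the balls of the graph
are finite.

Throughout, $\fs$ is the set of binary strings. We identify it with $\N$ by the
length-lexicographic order, so $|n|$ is the length of the string that
corresponds to the number $n$. We fix a standard enumeration
$\psi_1,\psi_2,\dots$ of the partial computable functions; note that indices
start at~$1$. We write $\psi_e(x){\downarrow}$ when $\psi_e(x)$ is defined.
$\C(x)$ and $\K(x)$ are the least lengths of a description of $x$ for an optimal
machine $\mathbb{U}$ and for an optimal prefix-free machine $\mathbb{U}'$,
respectively (see~\cite{DH10,Nie09}). A function $\A:\fs\to\N$ is upper
semicomputable if the set of pairs $(x,k)$ with $\A(x)\leq k$ is computably
enumerable.

\section{Plain complexity}\label{sec:plain}

We first recall Shen's theorem. Only its list of hypotheses is used below.

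\begin{theorem}[Shen~\cite{She82}]\label{thm:shen}
A function $\A:\fs\to\N$ equals $\C+O(1)$ provided that:
\begin{enumerate}
\item $\A$ is upper semicomputable.
\item Each partial computable $f$ has a constant $c_f$ with
$\A(f(x))\leq\A(x)+c_f$ whenever $f(x)$ is defined.
\item $\A(x)\leq|x|+O(1)$.
\item $|\{x\mid\A(x)\leq n\}|=O(2^n)$.
\end{enumerate}
\end{theorem}

\subsection{Weakening the stability hypothesis}

Partial functions are essential in hypothesis~2.

\begin{theorem}[Taveneaux~\cite{Tav11}]\label{thm:total}
Some function $\A:\fs\to\N$ satisfies hypotheses 1, 3 and 4 of
Theorem~\ref{thm:shen}, and hypothesis~2 for all total computable $f$, while
$|\A-\C|$ is unbounded.
\end{theorem}

\noindent\textbf{Remark:} Two ideas below come from Taveneaux's proof: asking
for convergence on an initial segment, and overcharging for the function used in
a description. We overcharge by counting the function twice, as Antunes and
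Fortnow do in defining coarse sophistication~\cite{AF09}.

\begin{proof}
Call a pair $(e,y)$ \emph{admissible} if $\psi_e(z){\downarrow}$ for all
$z\leq y$, and set
$$\A(x)=\min\{\,2\K(e)+|y| \mid (e,y)\text{ is admissible and }
\psi_e(y)=x\,\}.$$
An index of the identity gives $\A(x)\leq|x|+c$ for a constant $c$. Admissibility
is computably enumerable and $\K$ is upper semicomputable, so $\A$ is upper
semicomputable. If $f$ is total computable, we can compute from $e$ an index
$e'$ of $f\circ\psi_e$. Then $\K(e')\leq\K(e)+O(1)$, and $\psi_{e'}$ has the same
domain as $\psi_e$. Hence $\A(f(x))\leq\A(x)+c_f$ for a constant $c_f$.

Let $(e_x,y_x)$ attain the minimum for $x$. A shortest prefix-free description
of $e_x$ followed by $y_x$ describes $x$. Thus
$\C(x)\leq\K(e_x)+|y_x|+O(1)$, that is,
\begin{equation}\label{eq:gap}
\C(x)+\K(e_x)\leq\A(x)+O(1).
\end{equation}
In particular $\C\leq\A+O(1)$, which gives hypothesis~4.

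Suppose that $|\A-\C|$ is bounded. By~(\ref{eq:gap}), all the $e_x$ lie in a
finite set $E$. For each $e\in E$, the set of $y$ with $(e,y)$ admissible is
finite or is all of $\N$. These sets and the values $\K(e)$, for $e\in E$, can
therefore be built into an algorithm, which computes $\A(x)$ by running through
the admissible pairs with $e\in E$ and $|y|\leq|x|+c$. The first string $x_n$
with $\A(x_n)\geq n$, which exists by hypothesis~4, is then computable from $n$.
So $n\leq\C(x_n)+O(1)\leq|n|+O(1)$, which is false for large $n$. \qed
\end{proof}

\section{The axioms for prefix complexity}\label{sec:prefix}

For prefix-free complexity, Taveneaux keeps the first two hypotheses of
Theorem~\ref{thm:shen}. He replaces the other two by the convergence of the
Kraft sum, the upper bound in terms of length, and Chaitin's counting theorem.
These are properties 1--5 below. It is classical that $\K$ itself has all
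five~\cite{Cha75,DH10}, and the appendix recalls why. The proof of the theorem
uses nothing else about~$\K$.

\begin{theorem}[Taveneaux~\cite{Tav11}]\label{thm:prefix}
There is a function $\A:\fs\to\N$ such that:
\begin{enumerate}
\item $\A$ is upper semicomputable.
\item Each partial computable $f$ has a constant $c_f$ with
$\A(f(x))\leq\A(x)+c_f$ whenever $f(x)$ is defined.
\item $\sum_{x\in\fs}2^{-\A(x)}<\infty$.
\item $\A(x)\leq|x|+\A(|x|)+O(1)$.
\item $|\{x\in\{0,1\}^n\mid\A(x)\leq n+\A(n)-b\}|=O(2^{n-b})$, uniformly in
$n\in\N$ and $b\in\mathbb{Z}$.
\item $|\A-\K|$ is unbounded; indeed $\A(x)-\K(x)\to\infty$ as $|x|\to\infty$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} In~\cite{Tav11} the threshold in property~5 is printed
as $|n|+\A(n)-b$. Since $|n|\leq n$, the form above implies that one too.

\begin{proof}
Consider the directed graph on $\N$ that has, for each $e\geq1$ and each string
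$x$ with $\psi_e(x){\downarrow}$, an edge of weight $e$ from $|x|$ to
$|\psi_e(x)|$. Let $d(n)$ be the least total weight of a path from $0$ to $n$.
Such a path exists, since the constant function with value $0^n$ provides an
edge from $0$ to $n$. We set
$$\A(x)=\K(x)+d(|x|).$$

\emph{Properties 1--3.} The weighted edges, and hence the paths, can be
computably enumerated, so $d$ is upper semicomputable. Adding one edge to a path
shows that
\begin{equation}\label{eq:edge}
d(|\psi_e(x)|)\leq d(|x|)+e\qquad\text{whenever }\psi_e(x){\downarrow}.
\end{equation}
Also $d\geq0$. By these three facts, $\A$ inherits properties 1, 2 and 3,
respectively, from~$\K$.

\emph{Properties 4 and 5.} Applied to the maps $n\mapsto0^n$ and $0^n\mapsto n$,
inequality~(\ref{eq:edge}) gives a constant $c$ with
$-c\leq d(n)-d(|n|)\leq c$ for all $n$. For a string $x$ of length~$n$,
$$\A(x)-\A(n)=\K(x)-\K(n)+\bigl(d(n)-d(|n|)\bigr).$$
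The right-hand side is at most $n+O(1)$, which is property~4. The same identity
shows that each string counted in property~5 satisfies
$\K(x)\leq n+\K(n)-(b-c)$. There are $O(2^{n-b+c})=O(2^{n-b})$ such strings of
length $n$.

\emph{Property 6.} A path of weight at most $k$ has at most $k$ edges, each of
weight at most $k$. At most $k2^m$ such edges leave any vertex $m$. So only
finitely many paths of weight at most $k$ start at $0$, and only finitely many
$n$ have $d(n)\leq k$. Therefore $\A(x)-\K(x)=d(|x|)$ tends to infinity. \qed
\end{proof}

Taveneaux observes that his counter-example also satisfies the usual
inequalities for pairs. Ours does too. Let $\langle\cdot,\cdot\rangle$ be a
computable pairing and let $n=\max(|x|,|y|)$. The pair $\langle x,y\rangle$ can
be computed from the string $x10^{n-|x|}y10^{n-|y|}$, of length $2n+2$, and
$0^{2n+2}$ can be computed from $0^n$. Two uses of~(\ref{eq:edge}) give
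\begin{equation}\label{eq:pair}
d(|\langle x,y\rangle|)\leq d(2n+2)+O(1)\leq
\max\bigl(d(|x|),d(|y|)\bigr)+O(1).
\end{equation}
With property~2 and the subadditivity of $\K$, we obtain
$$\A(xy)\leq\A(\langle x,y\rangle)+O(1)\leq\A(x)+\A(y)+O(1).$$

For a conditional version it suffices to move the starting vertex. Let $d(m,n)$
be the least weight of a path from $m$ to $n$, and put
$\A(y\mid x)=\K(y\mid x)+d(|x|,|y|)$, where $\K(\cdot\mid\cdot)$ is the usual
conditional prefix-free complexity. The proof above applies to $\A(\cdot\mid x)$
and $\K(\cdot\mid x)$ for each $x$, and gives properties 1--5 uniformly in $x$.
Moreover, the maximum in~(\ref{eq:pair}) is at most $d(|x|)+d(|x|,|y|)$. Hence
the inequality
$$\A(\langle x,y\rangle)\leq\A(x)+\A(y\mid x)+O(1)$$
is also inherited from $\K$. We do not address Taveneaux's question of whether
some other natural list of properties characterizes~$\K$.

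\section*{Appendix}

\subsection*{The classical properties of $\K$}

Both Taveneaux's proof and ours start from the fact that $\K$ has properties
1--5 of Theorem~\ref{thm:prefix}. For completeness we recall the textbook
arguments.

Running $\mathbb{U}'$ on all inputs in parallel gives property~1. Property~2
holds because $f\circ\mathbb{U}'$ is a prefix-free machine, and property~3 is
Kraft's inequality. Property~4 comes from the prefix-free machine that maps $px$
to $x$ whenever $\mathbb{U}'(p)=|x|$.

Property~5 follows from the coding theorem of Levin and Chaitin
(see~\cite{DH10}): if $\mu:\N\to[0,\infty)$ is lower semicomputable and
$\sum_n\mu(n)\leq1$, then $\mu(n)=O(2^{-\K(n)})$. Apply it to
$\mu(n)=\sum_{|x|=n}2^{-\K(x)}$. Each string of length $n$ with
$\K(x)\leq n+\K(n)-b$ contributes at least $2^{b-n}2^{-\K(n)}$ to $\mu(n)$, so
there are $O(2^{n-b})$ of them.

All these arguments hold uniformly in the presence of a condition.

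\end{document}
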